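# The critical dimension of the third lower bound on the network Gromov-Wasserstein distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The third lower bound on the network Gromov-Wasserstein distance compares the distributions of outgoing and incoming weights at the nodes of two networks. We ask which networks it separates from all others. We show that the networks it confuses with a given one form either a single isomorphism class or a noncompact family. For the iterated network stochastic block model, the first alternative holds almost surely below dimension $1/2$, and the second holds almost surely above it. With communities of equal size, dimension $1/2$ itself belongs to the first regime. For the ordinary block model on $n$ nodes, a lower bound of size $o(n^{-2})$ certifies that two networks are close, and a lower bound of size $n^{-2+\varepsilon}$ does not.

## 1 Introduction

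### 1.1 Motivation and related literature

Comparing two weighted, directed networks by the Gromov-Wasserstein (GW) distance requires solving a nonconvex program, so one often computes a lower bound instead. Chowdhury and Mémoli [CM19] base their experiments on the outgoing and incoming versions of the *Third Lower Bound* (TLB), which they test on a Gaussian *network stochastic block model* (SBM). A large TLB proves that two networks differ. We ask when a vanishing TLB proves that they agree.

In matrix terms, the TLB sees the contents of each row and each column, but not their order. The weight of an edge occurs in both its row and its column. If no other number does, then the weight can be read off. Since two random subsets of the line of dimension $s$ tend to meet only when $2s>1$, this reconstruction should work up to dimension $1/2$. Its failure above $1/2$ does not by itself produce a second network. For that, the accidental coincidences must be assembled so that all row and column distributions are preserved exactly. We show that they can be.

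Earlier work on the completeness of such invariants concerns metric spaces. Mémoli [Mém11, Example 5.6] gave nonisomorphic spaces with vanishing TLB. Generic finite Euclidean configurations are determined by their distances [BK04]. Mémoli and Needham [MN22] obtained uniqueness results within classes of curves, manifolds and metric trees. Higher-order versions of the TLB have recently been shown to separate all compact metric measure spaces [DPD26]. Here we keep the first-order invariants and allow the second network to be arbitrary.

When the weights take finitely many values, the question belongs to tomography. Lorentz [Lor49] characterized the planar sets determined by their two projections. The relation between ordinary and fractional solutions is studied in [GKRS91], and partitions with more than two parts in [HST21]. Our criterion in §2 adapts that idea to real weights. It leads to measures on a triple product with prescribed two-dimensional marginals. Gladkov, Kolesnikov and Zimin [GKZ20] construct such measures when the marginals have nearly constant densities. Our local distributions are singular throughout the range $1/2<s<1$.

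The discrete form of this marginal problem is a fractional triangle decomposition. Joos and Smith [JS26] recently showed that $G(n,p)$ has one for $p\ge n^{-1/2+o(1)}$. Lemma 9 below is a weighted, tripartite existence statement of the same kind, with an error bound that can be summed over infinitely many scales. The use of spectral gaps of links goes back to Garland [Gar73]. Revealing a random fractal one scale at a time follows the martingale method of Shmerkin and Suomala [SS18].

### 1.2 Contributions

We call a network *determined* if the outgoing and incoming distributions of its nodes characterize it up to weak isomorphism. Theorem 2 gives a linear criterion for this property. It also shows that a network which is not determined shares its invariants with infinitely many uniformly separated networks.

Our main result, Theorem 5, concerns the network obtained by iterating the SBM. Every community splits into $N$ subcommunities, and the noise shrinks by a factor $\sigma$ at each level. We locate the transition at dimension $1/2$ for arbitrary node measures. For the uniform measure, almost surely,
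$$\text{the network is determined}\iff N^2\sigma\le 1 .$$
The same threshold holds for a family of random compact metric measure spaces (Corollary 12). Finally, Theorem 13 shows that the resolution of the TLB on the original SBM with $n$ nodes is $n^{-2+o(1)}$.

### 1.3 Organization of the paper

§2 contains the criterion and §3 proves the main theorem. §4 treats metric spaces and finite block models. §5 records what remains open.

### 1.4 Notation and basic terminology

A *network* $(X,\omega_X,\mu_X)$ consists of a Polish space, a bounded Borel function on $X\times X$, and a Borel probability measure. We do not require full support, since one can always restrict to the support. For $p\in[1,\infty]$,
$$d_{\mathcal N,p}(X,Y)=\tfrac12\inf_{\pi}\|\omega_X-\omega_Y\|_{L^p(\pi\otimes\pi)},$$
where $\pi$ ranges over the couplings of $\mu_X$ and $\mu_Y$. This distance vanishes exactly when $X$ and $Y$ are weakly isomorphic [CM19].

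We write $W_p$ for the Wasserstein distance on $\mathbb R$ and $\mathscr L$ for Lebesgue measure. The *pair marginals* of a measure on a triple product are its three projections to pairs of coordinates. The *Schur test* states that a kernel whose absolute row and column integrals are at most $r$ has $L^2$ operator norm at most $r$.

## 2 The structure of the zero set

### 2.1 Local distributions and lower bounds

The local distributions of a node $x$ are
$$\lambda_X^{\rm out}(x)=\omega_X(x,\cdot)_*\mu_X,\qquad \lambda_X^{\rm in}(x)=\omega_X(\cdot,x)_*\mu_X .$$
Put $C^{\rm out}(x,y)=W_p(\lambda^{\rm out}_X(x),\lambda^{\rm out}_Y(y))$ and $\mathrm{TLB}^{\rm out}_p=\inf_\pi\|C^{\rm out}\|_{L^p(\pi)}$. Define the incoming versions likewise.

Neither bound changes when the columns of a uniformly weighted matrix are permuted independently of its rows. We therefore also use the *two-sided* bound
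$$\mathrm{TLB}_p(X,Y)=\inf_\pi\max\big(\|C^{\rm out}\|_{L^p(\pi)},\|C^{\rm in}\|_{L^p(\pi)}\big)$$
and the decoupled, or co-optimal transport, distance [RVFC20]
$$D_p(X,Y)=\inf_{\pi,\pi'}\|\omega_X-\omega_Y\|_{L^p(\pi\otimes\pi')}.$$
Any coupling of the nodes induces couplings of the local distributions. Hence both $\mathrm{TLB}_p$ and $D_p$ lie between $\max(\mathrm{TLB}_p^{\rm out},\mathrm{TLB}_p^{\rm in})$ and $2d_{\mathcal N,p}$.

If $\mathrm{TLB}_p(X,Y)=0$, then the laws of the pair $(\lambda^{\rm out},\lambda^{\rm in})$ in the two networks are at Wasserstein distance zero, and so coincide. Gluing over this common law gives a coupling under which $C^{\rm out}=C^{\rm in}=0$ almost everywhere. In particular, the vanishing of $\mathrm{TLB}_p$ does not depend on $p$. The same reasoning applies to each one-sided bound.

**Definition 1.** A network $X$ is *determined* if every network $Y$ with $\mathrm{TLB}_p(X,Y)=0$ is weakly isomorphic to $X$.

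**Remark 1.** The hierarchy in [CM19] displays $D_p=\mathrm{TLB}^{\rm out}_p$. Only the inequality holds in general, and only the inequality is needed for the lower bounds there. For example, the matrices $\left(\begin{smallmatrix}0&1\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ with uniform measures have $\mathrm{TLB}_p^{\rm out}=0<\mathrm{TLB}_p^{\rm in}\le D_p$.

### 2.2 Trades

Let $\Gamma_X$ be the law of $(x,x',\omega_X(x,x'))$ under $\mu_X\otimes\mu_X$. We borrow the next term from the theory of Latin squares.

**Definition 2.** A *trade* in $X$ is a pair of distinct finite positive measures $\gamma,\rho$ on $X\times X\times\mathbb R$ with the same pair marginals, such that $\gamma\le C\,\Gamma_X$ for some $C>0$.

Trades are preserved by invertible affine changes of the weights. A trade for a normalized restriction of $\mu_X$ is also a trade for $\mu_X$.

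**Theorem 2 (Structure of the zero set).** *For a network $X$ and $p\in[1,\infty]$, the following are equivalent.*

1. *$X$ is determined.*
2. *Every $Y$ with $\mathrm{TLB}^{\rm out}_p(X,Y)=\mathrm{TLB}^{\rm in}_p(X,Y)=0$ satisfies $D_p(X,Y)=0$.*
3. *$X$ has no trade.*

*If these fail, there are $\varepsilon>0$ and infinitely many networks $Y$ with $\mathrm{TLB}_p(X,Y)=0$ whose $d_{\mathcal N,1}$-distances from $X$ and from one another are at least $\varepsilon$.*

Before proving this, we show how to turn randomized weights into a network. Let $K$ be a Markov kernel from $X\times X$ to a compact interval, and put $\operatorname{var}(K)=\int \operatorname{Var}K(x,x')\,d\mu_X^{\otimes2}$.

**Lemma 3.** *Suppose the support of each $K(x,x')$ has diameter at most $B$, where $B>0$. There are networks $Y_j$ on $X\times[0,1]^2$, with the product measure, in which the node $(x,s,t)$ has outgoing distribution $\int K(x,\cdot)\,d\mu_X$ and incoming distribution $\int K(\cdot,x)\,d\mu_X$. For every network $Z$, they satisfy*
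$$\liminf_{j\to\infty}D_1(Y_j,Z)\ge \operatorname{var}(K)/B .$$

*Proof.* Let $\Theta_{xx'}$ be the quantile function of $K(x,x')$ on $(0,1]$, extended periodically. Define
$$\omega_j\big((x,s,t),(x',s',t')\big)=\Theta_{xx'}(t+t'+jss').$$
Integrating first over $t'$, or over $t$, gives the stated distributions. Put $R_j=\omega_j-\int_0^1\Theta_{xx'}$. Then $|R_j|\le B$ and $\int R_j\omega_j=\operatorname{var}(K)$.

We claim that $\|R_j\|_{\rm op}\to0$. For an integer $m\neq0$, Plancherel's theorem shows that the kernel $e^{2\pi i m(t+t'+jss')}$ has norm at most $|mj|^{-1/2}$ on $L^2([0,1]^2)$. Fix $(x,x')$, approximate $\Theta_{xx'}$ in $L^2$ by Fourier sums, and bound the remainder by its Hilbert-Schmidt norm. This shows that the norm $r_j(x,x')$ of the corresponding block of $R_j$ tends to zero. The claim follows from $\|R_j\|_{\rm op}\le\|r_j\|_2$ and dominated convergence.

For couplings $\pi,\pi'$ between $Y_j$ and $Z$, and $f,h\in L^2(\mu_Z)$, taking conditional expectations gives
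$$\Big|\int R_j\,f(z)h(z')\,d\pi\,d\pi'\Big|\le\|R_j\|_{\rm op}\|f\|_2\|h\|_2 .$$
Finite sums of such products approximate $\omega_Z$ in $L^2$. Hence $\int R_j(\omega_j-\omega_Z)\,d\pi\,d\pi'\to\operatorname{var}(K)$ uniformly in $\pi,\pi'$. The bound $|R_j|\le B$ finishes the proof. ∎

*Proof of Theorem 2.* Assume (3). Suppose $C^{\rm out}=0$ under $\pi$ and $C^{\rm in}=0$ under $\pi'$. The law of $(x,x',\omega_Y(y,y'))$ under $\pi\otimes\pi'$ has the same pair marginals as $\Gamma_X$, so it equals $\Gamma_X$. Thus $\omega_X=\omega_Y$ almost everywhere for $\pi\otimes\pi'$. This proves (2), and the case $\pi=\pi'$ proves (1).

Now let $(\gamma,\rho)$ be a trade. The measure $\Gamma_X+(\rho-\gamma)/(2C)$ has the same pair marginals as $\Gamma_X$, dominates $\Gamma_X/2$, and differs from $\Gamma_X$. Its disintegration $K$ over $X\times X$ therefore has $\operatorname{var}(K)>0$. The networks of Lemma 3 satisfy $\mathrm{TLB}_p(X,Y_j)=0$. Choose a subsequence inductively so that each term is at $D_1$-distance at least $\operatorname{var}(K)/(2B)$ from $X$ and from all earlier terms. This disproves (1) and (2), and proves the last assertion. ∎

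**Example 4.** A cycle network of [CM19] with uniform measure and nonconstant weights is not determined. All its local distributions equal one measure $\lambda$, so $(\Gamma_X,\mu_X\otimes\mu_X\otimes\lambda)$ is a trade.

On the other hand, $\omega_X(x,x')=f(x)+h(x')$ is determined on any node space. Indeed, the integral of $(w-f(x)-h(x'))^2$ depends only on pair marginals (cf. [GKZ20, Remark 2.10]). A dimension threshold can therefore only concern typical weights.

## 3 Block models and the critical dimension

### 3.1 The iterated network stochastic block model

Fix $N\ge2$ and $\sigma\in(0,1)$. Let $\Omega=\{1,\dots,N\}^{\mathbb N}$, where two sequences are at distance $\sigma^j$ if their longest common prefix has length $j$. Write $x|k$ for the prefix of length $k$, and $[u]$ for the cylinder of a word $u$. The cylinders are the communities.

For nonempty words $u,v$ of equal length, let $\xi_{uv}$ be independent standard Gaussians. More generally, their common law may be any law with a Lipschitz density and finite moments of all orders. Set
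$$\omega(x,y)=\sum_{k\ge1}\sigma^k\,\xi_{x|k,\,y|k}.$$
In the Gaussian case, each partial sum is a sample of the network SBM whose matrix of means is the preceding partial sum.

For every $r\ge1$ we have $\mathbb E\max_{|u|=|v|=k}|\xi_{uv}|\le C_rN^{2k/r}$. It follows that $\mathbb E\|\omega\|_\infty<\infty$. It also follows that, almost surely, the series converges uniformly and $\omega$ is Hölder of every exponent less than $1$.

Fix a Borel probability measure $\mu$ on $\Omega$, and let $X=(\Omega,\omega,\mu)$. The *lower and upper local dimensions* of $\mu$ at $x$ are the lower and upper limits of $\log\mu[x|k]/\log\sigma^k$. For the uniform product measure, both equal $\log N/\log(1/\sigma)$.

**Theorem 5 (Critical dimension).**

1. *If the upper local dimension is less than $1/2$ at $\mu$-almost every point, then almost surely $X$ is determined.*
2. *If the lower local dimension exceeds $1/2$ on a set of positive measure, then almost surely $X$ is not determined.*
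3. *If $\mu$ is uniform, then $X$ is almost surely determined when $N^2\sigma\le1$, and almost surely not determined when $N^2\sigma>1$.*

### 3.2 At and below the critical dimension

**Lemma 6.** *Let $A\subseteq\Omega$ be a countable union of compact sets with $\mu(A)=1$. Suppose that for all $x,y\in\Omega$ and every word $v$ that is not a prefix of $y$, the difference set*
$$\omega(x,A\cap[v])-\omega(A,y)\tag{1}$$
*is almost surely Lebesgue null. Then almost surely $X$ is determined.*

*Proof.* Let $j=|v|$. The set (1) is the translate by $\sigma^j\xi_{x|j,v}$ of a null set that depends only on the other variables. Since $\xi_{x|j,v}$ has a density, the set (1) almost surely misses $0$. The cylinders $[v]$ cover $\Omega\setminus\{y\}$. By Fubini's theorem, almost surely
$$\omega(x,A)\cap\omega(A,y)\subseteq\{\omega(x,y)\}\quad\text{for $\mu^{\otimes2}$-almost every }(x,y).$$

Now let $\rho$ have the same pair marginals as some $\gamma\le C\Gamma_X$. Then $w\in\omega(x,A)\cap\omega(A,y)$ for $\rho$-almost every $(x,y,w)$, and the $(x,y)$-marginal of $\rho$ is absolutely continuous with respect to $\mu^{\otimes2}$. Hence $\rho$ is carried by the graph of $\omega$, and so $\rho=\gamma$. Apply Theorem 2. ∎

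*Proof of Theorem 5(1).* For $m\ge3$, let
$$A_m=\{x:\mu[x|k]\ge m^{-1}\sigma^{(1/2-1/m)k}\text{ for all }k\}.$$
These compact sets increase to a set $A$ of full measure. The set $A_m$ meets at most $m\sigma^{-(1/2-1/m)k}$ cylinders of length $k$. By Hölder continuity, $\omega(x,A_m)-\omega(A_m,y)$ is covered by $m^2\sigma^{-(1-2/m)k}$ intervals of length $O(\sigma^{(1-1/m)k})$. It is therefore null, and Lemma 6 applies. ∎

*Proof of Theorem 5(3) for $N^2\sigma\le1$.* Take $A=\Omega$. Let $F,F'$ be independent copies of the compact set $\omega(x,\Omega)$, whose law does not depend on $x$. Put $\Delta=F-F'$.

The set (1) is the union of the sets $\omega(x,[v])-\omega([u],y)$ over $|u|=|v|=j$. Each is a translate of a copy of $\sigma^j\Delta$, because its two parts use disjoint variables at levels beyond $j$. It suffices to show that $\ell=\mathbb E\mathscr L(\Delta)$, which is finite, equals zero.

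Splitting $F$ and $F'$ by first letters writes $\Delta$ as a union of $N^2$ sets $\Delta_{ii'}$, each a translate of a copy of $\sigma\Delta$. The sets $\Delta_{11}$ and $\Delta_{22}$ are independent and identically distributed. Thus
$$\ell\le N^2\sigma\ell-\mathbb E\mathscr L(\Delta_{11}\cap\Delta_{22})\le\ell-\int\mathbb P(t\in\Delta_{11})^2\,dt .$$
The last integral vanishes, so $\sigma\ell=\int\mathbb P(t\in\Delta_{11})\,dt=0$. ∎

**Remark 7 (Swaps are not enough).** The simplest trades swap the two values in a pattern $\omega(x,y)=\omega(x',y')$, $\omega(x,y')=\omega(x',y)$. Let $\mu$ be uniform of dimension less than $1$. Fix $(x,y)$ and words $u\ne x|j$, $v\neq y|j$ of length $j$. The image of $[u]\times[v]$ under
$$(x',y')\mapsto\big(\omega(x',y')-\omega(x,y),\ \omega(x,y')-\omega(x',y)\big)$$
has zero area by Hölder continuity. It is translated by $\sigma^j(\xi_{uv},\xi_{x|j,v})$, so it almost surely misses the origin. Thus almost no edge belongs to a swap, and a different construction is needed between dimensions $1/2$ and $1$.

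### 3.3 Arrays with prescribed marginals

Let $U,V,W$ be finite probability spaces, with integrals written $du,dv,dw$. An *array* is a function $\gamma:U\times V\times W\to[0,\infty)$. Its marginals are
$$a(u,w)=\int\gamma\,dv,\quad b(v,w)=\int\gamma\,du,\quad c(u,v)=\int\gamma\,dw,\quad\lambda(w)=\iint\gamma\,du\,dv .$$
We seek a second array with the same pair marginals, of the form $\rho=abc\,\phi$ with $\phi$ close to $1$. Put
$$t_1(u,v)=\int ab\phi\,dw,\qquad t_2(u,w)=\int bc\phi\,dv,\qquad t_3(v,w)=\int ac\phi\,du .$$
The pair marginals of $\rho$ are $ct_1$, $at_2$ and $bt_3$. The aim is thus to make each $t_i=t_i(\gamma,\phi)$ equal to $1$.

We track two parameters. The first is $\beta(\gamma)=\max(\|a\|_\infty,\|b\|_\infty)$. The second, $g(\gamma)$, is the largest of the following numbers:

- $\|\lambda-1\|_\infty$;
- for each $u$, the operator norm of the kernel $b-1$ between $L^2(dv)$ and $L^2(a(u,w)\,dw)$;
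- for each $v$, the operator norm of the kernel $a-1$ between $L^2(du)$ and $L^2(b(v,w)\,dw)$.

Under the probability measure proportional to $\rho\,du\,dv\,dw$, let $E_1,E_2,E_3$ be the conditional expectations given $(u,v)$, $(u,w)$, $(v,w)$. For $i\ne j$, let $E_{ij}$ be the conditional expectation given the coordinate common to the two pairs.

**Lemma 8 (Expansion of links).** *Let $\eta\le1/100$. Suppose that $c\le1+\eta$, $g(\gamma)\le\eta$ and $|\phi-1|\le\eta$. Suppose also that $|t_i-1|\le\eta$ wherever the corresponding marginal of $\gamma$ is positive. Then $\|E_iE_j-E_{ij}\|\le12\eta$ on $L^2(\rho)$ for $i\ne j$.*

*Proof.* Fix a value of the common coordinate. The measure on the other two coordinates has the form $H\cdot(\alpha\otimes\alpha')$, as specified below, with marginals at least $\alpha/2$ and $\alpha'/2$. Its conditional expectation operator has top singular value $1$, attained at the constants. We must bound the second singular value.

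It suffices to find a constant $H_0$ such that $H-H_0$ has norm at most $6\eta$ between $L^2(\alpha)$ and $L^2(\alpha')$. The conditional expectation is then within $12\eta$ of an operator of rank one, which bounds its second singular value.

For fixed $u$, take $\alpha=c\,dv$, $\alpha'=a\,dw$ and $H=b\phi$. Write $H-1=(b-1)+H(1-1/\phi)$. The first term has norm at most $\sqrt{1+\eta}\,g(\gamma)\le2\eta$. The second has norm at most $2\eta(1+\eta)\le4\eta$ by the Schur test. The case of fixed $v$ is symmetric.

For fixed $w$, take $\alpha=a\,du$, $\alpha'=b\,dv$, $H=c\phi$ and $H_0=(1+\eta)^2$. The kernel $H_0-H$ is nonnegative. Its row and column integrals are at most $H_0\lambda(w)-(1-\eta)\le6\eta$, so the Schur test applies again. ∎

**Lemma 9 (Exact correction).** *Given $\kappa\in(0,1/10]$ and $Q\ge1$, there is $\eta\in(0,1/200]$ such that the following holds for all sufficiently large $n$. Suppose*
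$$c\le1+\eta,\qquad g(\gamma)\le\eta,\qquad|\phi-1|\le\eta,\qquad|t_i-1|\le n^{-2\kappa},$$
*and every nonzero atom of $\gamma\,du\,dv\,dw$ has mass at least $n^{-Q}$. Then there is $\phi'$ with $|\phi'-\phi|\le n^{-\kappa}$ such that $\rho'=abc\,\phi'$ has the same pair marginals as $\gamma$. Moreover, every $f:W\to\mathbb R$ satisfies*
$$\min_h\int\big(f(w)-h(u,v)\big)^2\rho'\ \ge\ \frac12\min_h\int\big(f(w)-h(u)\big)^2\gamma .\tag{2}$$

*Proof.* We work on the support of $\rho=abc\,\phi$, which contains that of $\gamma$. Define
$$[f]_r=\max_i\|E_if\|_r,\qquad T=(I-E_3)(I-E_2)(I-E_1).$$
Each factor of $T$ at most doubles $[\,\cdot\,]_\infty$. Therefore
$$[Tf]_\infty\le8[f]_\infty,\qquad\|f-Tf\|_\infty\le7[f]_\infty .$$

Put $\theta=12\eta$. For $i\neq j$ we have
$$E_i(I-E_j)f=(I-E_{ij})E_if-(E_iE_j-E_{ij})E_jf .$$
By Lemma 8, applying $I-E_j$ increases $\|E_if\|_2$ by at most $\theta\|E_jf\|_2$. It also sets $E_jf$ to zero. Following the three factors in turn gives
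$$[Tf]_2\le\big(\theta(1+\theta)+\theta(1+\theta)^2\big)[f]_2\le36\eta\,[f]_2 .$$
Nonzero atoms of the pair marginals of the normalized $\rho$ have mass at least $n^{-Q}/2$. Hence $[f]_\infty\le n^Q[f]_2$.

Let $\Psi=\gamma/\rho-1$. Then $E_i\Psi=1/t_i-1$, so $[\Psi]_\infty\le2n^{-2\kappa}$. Choose $\eta$ so that $(36\eta)^{\kappa/(2Q)}\le1/16$. Bounding a minimum by a weighted geometric mean, we obtain
$$[T^j\Psi]_\infty\le2n^{-2\kappa}\min\big(8^j,\ n^Q(36\eta)^j\big)\le2n^{-3\kappa/2}\,2^{-j}.$$
Consequently $\psi=\sum_{j\ge0}(T^j\Psi-T^{j+1}\Psi)$ satisfies $\|\psi\|_\infty\le28n^{-3\kappa/2}$ and $E_i\psi=E_i\Psi$ for each $i$. Extend $\psi$ by zero and set $\phi'=\phi(1+\psi)$. Then $\rho'=\rho(1+\psi)$ has the same pair marginals as $\rho(1+\Psi)=\gamma$.

For (2), apply Lemma 8 to $\phi'$, with $2\eta$ in place of $\eta$. Since $f=E_2f$, we get $\|E_1f-E_{12}f\|_2\le24\eta\|f-E_{12}f\|_2$ in $L^2(\rho')$. By Pythagoras, $\|f-E_1f\|_2^2\ge\frac12\|f-E_{12}f\|_2^2$. The right side depends only on the $(u,w)$-marginal, which $\rho'$ shares with $\gamma$. ∎

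The next lemma shows that fresh noise disturbs an exact solution by no more than Lemma 9 can repair.

**Lemma 10 (One level of noise).** *Fix $\kappa\in(0,1/10]$, $Q\ge1$ and $\vartheta\in(0,1)$, and let $n$ be a sufficiently large real number. Assume the following.*

- *The sets $U,V,W$ have at most $n^Q$ points each, and all points of $U$ and $V$ have mass at most $1/n$.*
- *The array $\gamma$ is random, the functions $\gamma(u,v,\cdot)$ are independent, $\gamma\le n^{2-8\kappa}$, and $c\le2$.*
- *A deterministic array $\gamma^\circ$ satisfies $|\mathbb E\gamma-\gamma^\circ|\le n^{-4}$, $\beta(\gamma^\circ)\le\vartheta n^{1-6\kappa}$ and $g(\gamma^\circ)\le1$.*
- *A deterministic $\phi$ with values in $[1/2,2]$ satisfies $t_i(\gamma^\circ,\phi)\equiv1$ for each $i$.*

*Then, with probability at least $1-1/n$,*
$$\beta(\gamma)\le n^{1-6\kappa},\qquad g(\gamma)\le g(\gamma^\circ)+n^{-2\kappa},\qquad|t_i(\gamma,\phi)-1|\le n^{-2\kappa}.$$

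*Proof.* Put $B=n^{1-6\kappa}$ and $L=n^\kappa$. We use the matrix Bernstein inequality [Tro12, Theorem 1.4]. It states that independent centered symmetric $d\times d$ matrices $A_i$ of norm at most $R$ satisfy
$$\mathbb P\Big(\big\|\textstyle\sum A_i\big\|\ge t\Big)\le2d\exp\Big(-\dfrac{t^2/2}{\|\sum\mathbb EA_i^2\|+Rt/3}\Big).$$
Let $Z_i$ be independent positive semidefinite matrices of dimension at most $n^Q$, with $\|Z_i\|\le R$ and $\|\sum\mathbb EZ_i\|\le M$. Their variance parameter is at most $RM$. So, outside an event of probability $2n^Qe^{-L}$,
$$\Big\|\sum(Z_i-\mathbb EZ_i)\Big\|\le2\sqrt{MRL}+RL,\qquad\Big\|\sum Z_i\Big\|^{1/2}\le\sqrt M+\sqrt{RL}.\tag{3}$$
We apply (3), often to scalars, $O(n^{2Q})$ times. The total failure probability is less than $1/n$. Call a quantity *negligible* if it is $O(n^{-5\kappa/2})$. The error terms in (3) are negligible when $M=O(1)$ and $R=O(B/n)$.

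Let $\hat\gamma=\mathbb E\gamma$, with marginals $\hat a,\hat b,\hat c,\hat\lambda$. These differ from the marginals of $\gamma^\circ$ by at most $n^{-4}$. Hence $\hat a,\hat b\le B$ and $\hat\lambda\le3$, and the definitions give
$$t_i(\hat\gamma,\phi)=1+O(1/n),\qquad g(\hat\gamma)\le g(\gamma^\circ)+O(1/n).$$

*Step 1: the marginals.* Each value of $a$ or $b$ is a sum of independent terms bounded by $n^{1-8\kappa}$. Hence
$$\sqrt{\beta(\gamma)}\le\sqrt{\vartheta B+n^{-4}}+n^{(1-7\kappa)/2}\le\sqrt B.$$
Each value of $\lambda$ is a sum of independent terms bounded by $n^{-8\kappa}$, so $\lambda-\hat\lambda$ is negligible.

*Step 2: the functions $t_i$.* Fix $u$. The row $\gamma(u,\cdot,\cdot)$ determines $a=a(u,\cdot)$ and $c=c(u,\cdot)$. When conditioning on this row, we restrict to the estimates already obtained that depend only on it, such as $a\le B$. Write $m_u,m_v$ for point masses, and decompose $b=\hat b+e+S$, where
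$$e(v,w)=m_u(\gamma-\hat\gamma)(u,v,w),\qquad S(v,w)=\sum_{u'\ne u}m_{u'}(\gamma-\hat\gamma)(u',v,w).$$
The contribution $e$ of the row itself satisfies
$$\int|e|\,a\,dw\le4B/n,\qquad\int|e|\,dv\le2B/n.\tag{4}$$

Both $\int a\hat b\phi\,dw$ and $\int c\hat b\phi\,dv$ are sums, over the cells of the row, of independent terms in $[0,4B/n]$. Their means are $t_1(\hat\gamma,\phi)$ and $t_2(\hat\gamma,\phi)$, so both differ negligibly from $1$.

Now condition on the row. The integrals $\int aS\phi\,dw$ and $\int cS\phi\,dv$ are obtained by centering sums of independent terms in $[0,4B/n]$ and $[0,4n^{-8\kappa}]$, respectively. Before centering, the means of these sums are at most $\int a\hat b\phi\,dw$ and $\int c\hat b\phi\,dv$, which are $O(1)$. Both integrals are therefore negligible. Together with (4), this shows that $t_1-1$ and $t_2-1$ are negligible. The argument for $t_3$ is symmetric.

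*Step 3: the operator norms.* Keep $u$ fixed, and write $\|\cdot\|_a$ for the norm of a kernel between $L^2(dv)$ and $L^2(a\,dw)$. We bound the three terms in $b-1=(\hat b-1)+e+S$. By (4) and the Schur test, $\|e\|_a$ is negligible.

Let $P_w=(\hat b(\cdot,w)-1)^{\otimes2}$. This is a positive operator on $L^2(dv)$ of norm at most $3B+1$, and $\|\hat b-1\|_a^2=\|\int P_w\,a\,dw\|$. The last integral is a sum, over the cells of the row, of independent positive operators of norm $O(B/n)$. Its mean has norm at most $g(\hat\gamma)^2$. By (3), $\|\hat b-1\|_a$ exceeds $g(\hat\gamma)$ by at most a negligible amount.

Finally, condition on the row again. The functions $S_v=S(v,\cdot)$ are independent, and $\|S\|_a^2=\|\sum_vm_vS_v\otimes S_v\|$ on $L^2(a\,dw)$. If $\int f^2a\,dw=1$, then independence and Cauchy-Schwarz give
$$\mathbb E\Big(\int S_vfa\,dw\Big)^2\le\sum_{u'\neq u}m_{u'}^2\,\mathbb E\Big(\int\gamma(u',v,w)fa\,dw\Big)^2\le\frac{2B}{n}\int\hat b(v,w)f^2a\,dw .$$
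Integrating over $v$ shows that the mean of the sum has norm at most $6B/n$. Since $|S|\le\max(b,\hat b)$, on the events of Steps 1 and 2 we also have
$$\int S_v^2\,a\,dw\le B\int(b+\hat b)\,a\,dw\le8B .$$
Apply (3) to the independent operators $m_v(S_v\otimes S_v)\mathbf 1\{\int S_v^2a\,dw\le8B\}$, with $R=8B/n$ and $M=6B/n$. On those events all the indicators equal $1$, so $\|S\|_a$ is negligible. Exchanging $U$ and $V$ completes the proof. ∎

### 3.4 Above the critical dimension

**Proposition 11.** *Let $s>1/2$. There is $p_0>0$, depending only on $s,N,\sigma$ and the law of the noise, with the following property. If $\mu[u]\le\sigma^{s|u|}$ for all words $u$, then $X$ has a trade with probability at least $p_0$.*

*Proof.* *Step 1: removing light communities.* Enumerate the nonempty words. Repeatedly delete the first cylinder $[u]$ whose remaining mass lies in $(0,(4N)^{-|u|})$. The total loss is at most $\sum_{k\ge1}4^{-k}=1/3$. No such cylinder survives in the limit, since it would be eligible at all late steps and would eventually be chosen. After normalizing, we may therefore assume
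$$(4N)^{-|u|}\le\mu[u]\le2\sigma^{s|u|}\quad\text{whenever }\mu[u]>0 .$$

*Step 2: parameters.* Put $n_k=\sigma^{-sk}/2$, and choose $\kappa\in(0,1/10]$ with $s(2-8\kappa)>1$. Let $\delta_k$ be the largest integer power of $2$ not exceeding $\sigma^{2k}n_k^{-6}$. Choose $Q\ge1$ so that $(4N)^{-2k}\delta_kn_k^{-5}\ge n_k^{1-Q}$ for large $k$, and take $\eta$ from Lemma 9.

The variable $\omega(x,y)$ has a bounded Lipschitz density $q$. Choose a finite union $I$ of half-open dyadic intervals such that $\inf_Iq>0$ and $z:=\int_Iq\ge(1+\eta/2)^{-1}$. Let $\nu$ be the probability measure with density $q\mathbf 1_I/z$. Finally, choose $k_0$ large enough for all the estimates below, including $\sum_{k>k_0}n_k^{-\kappa}\le\eta$. None of these choices depends on $\mu$.

Fix a point $\xi_*$ in the support of the noise, and rescale the weights to
$$\tilde\omega=\sigma^{-k_0}\Big(\omega-\xi_*\sum_{k=1}^{k_0}\sigma^k\Big).$$
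For $k\ge k_0$, define $\tilde\omega_k$ in the same way from the $k$th partial sum. Let $\mathcal F_k$ be generated by the first $k$ levels of noise. The event $\mathcal E=\{\|\tilde\omega_{k_0}\|_\infty\le\delta_{k_0}\}\in\mathcal F_{k_0}$ has positive probability, and we condition on it.

*Step 3: the arrays.* Let $q_k(w)=\sigma^{k_0-k}q(\sigma^{k_0-k}w)$, and set
$$\tilde\gamma_k(x,y,w)=\frac{q_k(w-\tilde\omega_k(x,y))}{q(w)},\qquad w\in I .$$
The numerator is the conditional density of $\tilde\omega(x,y)$ given $\mathcal F_k$, so $\tilde\gamma_k$ is a martingale. It is bounded by $C\sigma^{-k}$ and is $C\sigma^{-2k}$-Lipschitz in $w$, with $C$ independent of $k$ and $k_0$. Also $\int\tilde\gamma_k\,d\nu\le1+\eta/2$.

At level $k$, let $U=V$ be the words of length $k$ and positive mass, weighted by $\mu$. Let $W$ be the dyadic intervals of length $\delta_k$ in $I$, weighted by $\nu$. Put $\gamma_{k_0}\equiv1$. For $k>k_0$, let $\gamma_k$ be $n_k^{-5}$ plus the $\nu$-average of $\tilde\gamma_k$ over each interval of $W$. Then $|\gamma_k-\tilde\gamma_k|\le2n_k^{-5}$ for all $k\ge k_0$. Consequently
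$$0<\gamma_k\le n_k^{2-8\kappa},\qquad c_k\le1+\eta,\qquad\big|\mathbb E[\gamma_{k+1}\mid\mathcal F_k]-\gamma_k\big|\le n_{k+1}^{-4}.$$
Here level $k$ functions are pulled back to level $k+1$, which changes none of $\beta$, $g$, $t_i$. Given $\mathcal F_k$, the functions $\gamma_{k+1}(u,v,\cdot)$ are independent. The choice of $Q$ ensures the conditions on cardinalities and atoms in Lemmas 9 and 10, with $n=n_k$.

*Step 4: induction.* Starting from $\phi_{k_0}\equiv1$, we construct $\mathcal F_k$-measurable $\phi_k$ such that
$$t_i(\gamma_k,\phi_k)\equiv1,\qquad\beta(\gamma_k)\le n_k^{1-6\kappa},\qquad\max\big(g(\gamma_k),\|\phi_k-1\|_\infty\big)\le\sum_{k_0<j\le k}n_j^{-\kappa}.\tag{5}$$
Suppose (5) holds at level $k$. Apply Lemma 10 conditionally on $\mathcal F_k$, with
$$\gamma=\gamma_{k+1},\quad\gamma^\circ=\gamma_k,\quad\phi=\phi_k,\quad n=n_{k+1},\quad\vartheta=\sigma^{s(1-6\kappa)}.$$
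Except with probability $1/n_{k+1}$, the pair $(\gamma_{k+1},\phi_k)$ satisfies the hypotheses of Lemma 9. That lemma produces $\phi_{k+1}$ by an explicit formula, hence measurably. Since $\gamma_{k+1}>0$, equality of the pair marginals means $t_i\equiv1$. Thus (5) holds at level $k+1$.

The construction therefore succeeds at every level with probability at least $p_0:=\mathbb P(\mathcal E)/2$.

*Step 5: the limit.* Regard $\gamma_k$ and $\rho_k=a_kb_kc_k\phi_k$ as densities with respect to $\mu\otimes\mu\otimes\nu$ on the compact space $\Omega^2\times\bar I$. Almost surely, $\tilde\omega(x,y)\notin\partial I$ for almost every $(x,y)$. For such pairs,
$$\gamma_k(x,y,\cdot)\,\nu\longrightarrow z^{-1}\mathbf 1_I(\tilde\omega(x,y))\,\delta_{\tilde\omega(x,y)}\quad\text{weakly}.\tag{6}$$
So $\gamma_k$ converges to a measure $\gamma$ dominated by $z^{-1}$ times the graph measure of $\tilde\omega$. Its mass is at least $1-\eta$, by (5). A subsequence of $\rho_k$ converges to a measure $\rho$ with the same pair marginals as $\gamma$.

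It remains to show that $\rho\ne\gamma$. Apply (2), taking $f$ to be the left endpoint of each interval, and test its left side with $h=\tilde\omega_k$. On the right side, we may restrict to functions $h$ with values in the convex hull of $\bar I$. By (6), the moments of order at most two in $w$ converge in $L^1(\mu^{\otimes2})$. The integrals on the right therefore converge uniformly in such $h$, and
$$\int(w-\tilde\omega(x,y))^2\,d\rho\ \ge\ \frac12\min_h\int(w-h(x))^2\,d\gamma .$$

The measure $\mu$ has no atoms, and $\mathbb P(\omega(x,y)=\omega(x,y'))=0$ for $y\ne y'$. Hence, almost surely, the outgoing distribution of almost every $x$ has no atoms. The right side is therefore positive. So $\rho$ is not carried by the graph of $\tilde\omega$, and $(\gamma,\rho)$ is a trade. ∎

*Proof of Theorem 5(2), and of the rest of (3).* There are $s'>s>1/2$ and $C$ such that the set $\{x:\mu[x|k]\le C\sigma^{s'k}\text{ for all }k\}$ has positive measure. The restriction $\mu'$ of $\mu$ to this set satisfies $\mu'[u]\le C\sigma^{s'|u|}$. It has no atoms, so it charges infinitely many disjoint cylinders.

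Inside each of them, choose a cylinder $[u]$ maximizing $\mu'[u]\sigma^{-s|u|}$. A maximizer exists because $s<s'$. After removing the prefix $u$, the normalized restriction of $\mu'$ to $[u]$ satisfies the hypothesis of Proposition 11. Up to affine maps, the weights on the blocks $[u]\times[u]$ are independent copies of $\omega$.

The construction succeeds in each block independently with probability at least $p_0$, so almost surely it succeeds in one of them. Theorem 2 completes the proof. ∎

## 4 Further models

### 4.1 Random metric measure spaces

Modify the model by setting $\xi_{uu}=0$ and $\xi_{uv}=\xi_{vu}$. For unordered pairs $u\ne v$, take these variables independent, with a common Lipschitz density supported in $[1,2]$. Each level is then a metric on words. Hence $\omega$ is a metric on $\Omega$, bi-Lipschitz equivalent to the original one. With the uniform measure, we obtain a compact metric measure space of Hausdorff dimension $s=\log N/\log(1/\sigma)$.

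**Corollary 12.** *This space is almost surely determined if $s\le1/2$, and almost surely not determined if $s>1/2$.*

*Proof.* The block $[1]\times[2]$ carries an affine copy of the directed model. If $s>1/2$, it almost surely contains a trade.

Let $s\le1/2$ and $x|j\ne y|j$. Take words $v\notin\{x|j,y|j\}$ and $u\ne y|j$ of length $j$. The unordered pairs $\{x|j,v\}$ and $\{u,y|j\}$ are distinct and off the diagonal. As in §3.2, the set $\omega(x,[v])-\omega([u],y)$ is null, and translation by $\sigma^j\xi_{x|j,v}$ makes it miss $0$ almost surely. Varying $j,u,v$ gives
$$\omega(x,\Omega\setminus\{x\})\cap\omega(\Omega\setminus\{y\},y)=\{\omega(x,y)\}$$
almost surely. These two sets carry the local distributions of $x$ and $y$, and we conclude as in Lemma 6. ∎

### 4.2 The finite network stochastic block model

Fix an SBM as in [CM19], with $N$ communities and positive variances. Let $X_n$ be a sample on $n$ nodes, with arbitrary community sizes and the uniform measure. Its $n^2$ weights are independent Gaussians whose laws depend only on the two communities involved.

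**Theorem 13 (Resolution of the TLB).**

1. *If $0<\delta_n=o(n^{-2})$, then $\sup\{d_{\mathcal N,2}(X_n,Y):\mathrm{TLB}_2(X_n,Y)\le\delta_n\}\to0$ in probability.*
2. *For every $\varepsilon>0$ there is $c_0>0$ such that, with probability tending to $1$, some network $Y$ satisfies $\mathrm{TLB}_\infty(X_n,Y)\le n^{-2+\varepsilon}$ and $d_{\mathcal N,1}(X_n,Y)\ge c_0$.*

*Proof.* (1) Choose $r_n$ with $\delta_n\ll r_n\ll n^{-2}$. Call a cell *ambiguous* if two distinct cells in the union of its row and column have weights within $2r_n$. This has probability $O(n^2r_n)$, so the fraction $\alpha_n$ of ambiguous cells tends to zero in probability.

Given $Y$, choose a coupling $\pi$ for which both costs in $\mathrm{TLB}_2$ are at most $2\delta_n$. Sample $(x,y)$ and $(x',y')$ independently from $\pi$, and put $w=\omega_Y(y,y')$. The distances from $w$ to the entries of row $x$, and to the entries of column $x'$, both have $L^2$ norm at most $2\delta_n$.

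If both distances are at most $r_n$ and $(x,x')$ is unambiguous, the two nearest cells coincide. In that case $|w-\omega_{X_n}(x,x')|\le r_n$. The complementary event has probability at most $\alpha_n'=\alpha_n+8\delta_n^2/r_n^2$.

The law of $w$ is within $W_2$-distance $2\delta_n$ of the law of $\omega_{X_n}$. Hölder's inequality on the complementary event therefore gives
$$2d_{\mathcal N,2}(X_n,Y)\le r_n+2\delta_n+2\|\omega_{X_n}\|_4\,(\alpha_n')^{1/4}.$$
The right side does not depend on $Y$ and tends to zero in probability.

(2) Let $U=V$ be a largest community, of size $m\ge n/N$, with the uniform measure. Take $\kappa=\min(\varepsilon,1)/10$, $Q=2$, and $\eta$ from Lemma 9. Let $I$ be a compact interval of mass $z=1/(1+\eta)$ for the Gaussian law of this block. Cut $I$ into $J=\lfloor m^{2-9\kappa}\rfloor$ intervals of equal mass, each of length $O(1/J)$. Let $W$ be the set of these intervals with the uniform measure, and define
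$$\gamma(u,v,w)=(J/z)\,\mathbf 1\{\omega_{X_n}(u,v)\in w\}.$$
Then $\mathbb E\gamma\equiv1$. Apply Lemma 10 with $\gamma^\circ=\phi\equiv1$, and then Lemma 9, both with $m$ in place of $n$. With probability tending to $1$, we obtain an array $\rho'$ that has the pair marginals of $\gamma$ and satisfies (2).

Let $f(w)$ be the left endpoint of $w$. For cells of the block with weight in $I$, let $K(u,v)$ be the image under $f$ of the probability measure $z\rho'(u,v,w)\,dw$. On all other cells, let $K$ be the point mass at the original weight. The row and column averages of $K$ are the local distributions of the matrix in which the affected weights are rounded down to endpoints. The networks of Lemma 3 thus satisfy $\mathrm{TLB}_\infty(X_n,Y_j)=O(1/J)$, which is at most $n^{-2+\varepsilon}$ for large $n$.

By (2),
$$\operatorname{var}(K)\ge\frac{z}{2N^2}\min_h\int(f(w)-h(u))^2\gamma .$$
By the law of large numbers, the minimum converges in probability to the variance of the Gaussian conditioned on $I$, which is positive. Lemma 3, with $Z=X_n$ and $B=\mathscr L(I)$, now gives the required $Y$. ∎

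## 5 Discussion

For the iterated block model, intersecting a row with a column is essentially the best possible use of the local distributions. It recovers the network below dimension $1/2$. Above that dimension, no procedure based on these distributions can do so.

Three questions remain. We settled dimension exactly $1/2$ only for the uniform measure, and we did not treat measures whose local dimensions oscillate across $1/2$. Theorem 13 leaves a subpolynomial window around $n^{-2}$. Finally, the competing networks of Lemma 3 are in general only measurable and need not be metrics. Our arguments do not decide whether the threshold changes when competitors are required to be continuous or metric.
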